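\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}

\title{A Single Photon Counter as a Universal\\ Stochastic Reservoir Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic reservoir computer has one computational node for each measurement
outcome. A detector that counts photons has infinitely many outcomes, so we ask
whether one such detector, with fixed feedback, can be universal. We show that it
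can, and that there is a sharp threshold. Suppose each detected photon adds $a<1$
to the next intensity, and the input adds an intensity from an interval of length
$\Delta$. Linear combinations of the count probabilities approximate every fading
memory functional if and only if $\Delta<a$. Inputs from a finite alphabet always
give universality. We also determine exactly which networks of counters with
invertible feedback are universal. For scalar inputs, the threshold disappears as
soon as the signal reaches a second detector. Below the threshold we construct the
weights explicitly. On Lipschitz tasks, one counter needs at most $M^{2+o(1)}$
outcomes where the best possible reservoir needs $M$ nodes, and the exponent $2$
is exact for functions of the latest input. The number of runs required is
exponential in a power of $M$.
\end{abstract}

In reservoir computing, an input sequence drives a fixed dynamical system and only
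a linear output layer is trained. Ehlers, Nurdin and Soh \cite{ENS} studied
stochastic reservoirs in which this layer acts on the probabilities of the
measurement outcomes. They proved that suitable classes of stochastic echo state
networks (ESNs) are universal and, building on Ref.~\cite{Ma}, proposed an optical
realization with single photon detectors. As in the deterministic theory
\cite{GO}, universality there belongs to a class. For each task and accuracy, the
proof chooses new couplings and a new number of detectors. Some such change is
unavoidable when the detectors have finitely many outcomes, because the outputs of
one network then form a finite-dimensional space.

The optical detectors of Ref.~\cite{ENS} have two outcomes because they report
only whether light arrived. If they report how many photons arrived, the
obstruction vanishes. This suggests a question that does not appear to have been
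asked: \emph{is a single photon counter with fixed feedback already a universal
reservoir computer?} We answer it completely for beams whose intensities add. We
then extend the answer to networks and bound the cost in outcomes and runs.

Several earlier works attach universality to one reservoir. The Volterra reservoir
of Gonon, Grigoryeva and Ortega \cite{GGO}, which develops Ref.~\cite{Cuchiero},
is fixed and has a linear readout, but its state is an element of an
infinite-dimensional tensor algebra. Sugiura et al.\ \cite{Sugiura} obtain a
reservoir with finite-dimensional output, using polynomial readouts and a
discontinuous dependence on the input. The closest physical result is that of
Ehlers et al.\ \cite{Atom} for an atom in front of a mirror. There the number of
field modes, their spacing and the readout period are chosen after the task and
the accuracy are known. In the system studied here, the state is one integer, the
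readouts have fading memory, and the task affects only the output weights and the
number of runs. Our conditions for universality are also necessary.

\subsection*{Photon-Counting Networks}

Let $\N=\{0,1,2,\dots\}$. A network of $L$ counters has outcomes $x_t\in\N^L$.
Given the past, the components of the next outcome are independent Poisson
variables,
\begin{equation}\label{eq:model}
x_{t+1,i}\sim\Poi\big((Ax_t+Bu_t+d)_i\big).
\end{equation}
The matrix $A$ has nonnegative entries and spectral radius less than one. The
inputs $u_t$ lie in a nonempty compact set $U\subset\R^n$, and the offset $d$ is
such that $V=BU+d\subset[0,\infty)^L$. We assume that $B$ is injective. This is a
stochastic ESN whose activation is a Poisson count. In statistics it is known as a
Poisson autoregression with covariates \cite{PARX}.

We describe an input history by $v=(v_1,v_2,\dots)$, where $v_j=Bu_{-j}+d$ is the
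intensity supplied $j$ steps ago, and we write $\sigma v=(v_2,v_3,\dots)$. The
space $K$ of histories is compact in the product topology. The \emph{fading memory
functionals} are the members of $C(K)$, with the uniform norm. The \emph{readout}
$P_x(v)$ is the probability that $x_0=x$ when the network was started in the
infinite past. Lemma~\ref{lem:gen} shows that it exists and belongs to $C(K)$. An
\emph{output} is a finite real linear combination $\sum_xW_xP_x$.

\begin{definition}
A network is \textbf{universal} if its outputs are dense in $C(K)$, with $A$, $B$
and $d$ held fixed.
\end{definition}

For $L=1$ we write $A=a$. We also consider a counter that \emph{saturates at $m$},
meaning that each count is replaced by its minimum with $m$ before it is recorded
and fed back. This is a stochastic ESN with $m+1$ outcomes in the exact sense of
Ref.~\cite{ENS}, and $m=1$ gives a click detector.

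\section*{Results}

\subsection*{Universality of a Single Counter}

\begin{theorem}[Threshold]\label{thm:one}
Let $L=1$ and $0<a<1$.
\begin{enumerate}
\item[(a)] The counter is universal if and only if $V$ has empty interior or no
two distinct points of $V$ differ by an integer multiple of $a$. In particular, if
$V=[\alpha,\alpha+\Delta]$, it is universal if and only if $\Delta<a$.
\item[(b)] Let $V=[\alpha,\alpha+\Delta]$. If $\Delta<a$, the outputs of the
counters saturating at $m=1,2,\dots$ are together dense in $C(K)$. If
$\Delta\ge a$, every output of the counter, with or without saturation, is at
distance at least $1/(2+\Delta)$ from
\[
F_{\mathrm{tent}}(v)=1-\big|2(v_2-\alpha)/\Delta-1\big|.
\]
\end{enumerate}
\end{theorem}

The best error for $F_{\mathrm{tent}}$ therefore jumps from zero to more than
$1/3$ at $\Delta=a$. For comparison, a constant output has error $1/2$.

The threshold has a simple origin. When $\Delta<a$, the intensity $ax_{-1}+v_1$
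determines both the latest input and the previous count. When $\Delta\ge a$,
raising the input by $a$ has the same effect as one extra photon in the previous
count. Adding a photon is also what differentiation does to a Poisson law. As a
result, every output $Y$ of the unsaturated counter obeys
\begin{equation}\label{eq:delay}
Y(v_1+a,v_2,\dots)-Y(v_1,v_2,\dots)=\partial_{v_2}Y(v_1,v_2,\dots).
\end{equation}

\subsection*{Universality of Networks}

For a network, the inputs that can be confused in this way are those that differ
by a vector of the lattice $A\Z^L$. We write $s^k$ for the Laurent monomial in
$s\in\mathbb C^L$ with exponent $k\in\Z^L$, and $\one=(1,\dots,1)^\top$.

\begin{definition}
Let $A$ be invertible. The \textbf{alias sets} of the network are the finite sets
\[
\mathcal F(\xi)=\{k\in\Z^L: A(\xi+k)\in V\},\qquad \xi\in[0,1)^L .
\]
A finite set $\mathcal F\subset\Z^L$ is \textbf{degenerate} if there are real
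polynomials $c_k$ in $n$ variables, not all zero, with
\begin{equation}\label{eq:deg}
\sum_{k\in\mathcal F}c_k\big(B^\top(s-\one)\big)\,s^k\equiv0 .
\end{equation}
\end{definition}

\begin{theorem}[Classification]\label{thm:net}
Let $A$ be invertible and let $U$ have nonempty interior. The network is universal
if and only if none of its alias sets is degenerate.
\end{theorem}

A network has finitely many distinct alias sets, and degeneracy is a rank
condition on a polynomial matrix. The criterion is explicit in the main cases.

\begin{corollary}\label{cor:net}
Under the hypotheses of Theorem~\ref{thm:net}, the following hold.
\begin{enumerate}
\item[(a)] If $L=n$, the network is universal if and only if the translates
$V+Ak$, $k\in\Z^L$, are pairwise disjoint. The least number of counters in a
universal network for $U$ is exactly $n$.
\item[(b)] If $U\subset\R$ is an interval of length $|U|$, the network fails to be
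universal if and only if $B=be_i$, $Ae_i=ae_i$ and $|b||U|\ge a$ for some
coordinate vector $e_i$ and scalars $a,b$.
\item[(c)] For one counter and an interval $V$ of any length, the products
$P_xP_y$ span a dense subspace of $C(K)$.
\end{enumerate}
\end{corollary}

\subsection*{Numbers of Outcomes and Runs}

Now fix one counter with $V=[\alpha,\alpha+\Delta]$ and $0<\Delta<a<1$. For a class
of tasks and a tolerance $\eps$, we compare three costs.
\begin{itemize}
\item $M(\eps)$ is the least dimension of a linear space of functionals that
approximates every task within $\eps$. No reservoir with a linear output layer can
serve the class with fewer computational nodes.
\item $m(\eps)$ is the least $m$ for which the span of $P_0,\dots,P_m$ does so.
\item $N(\eps)$ is the least $N$ such that every task $F$ has finitely supported
weights $W$ with
$\mathbb E\big(N^{-1}\sum_{i=1}^NW_{X_i}-F(v)\big)^2\le\eps^2$ for all $v$. Here
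$X_1,\dots,X_N$ are the final counts of independent runs with input $v$.
\end{itemize}

\begin{theorem}[Cost]\label{thm:cost}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] Fix $0<w<1$ and consider all $F$ with $|F|\le1$ and
$|F(v)-F(\tilde v)|\le\sup_jw^j|v_j-\tilde v_j|/\Delta$. Then
\[
\log M=(1+o(1))\frac{\log^2(1/\eps)}{2\log(1/w)},\qquad
M-1\le m\le M^{2+o(1)},\qquad M^{1-o(1)}\le\log N\le M^{2+o(1)} .
\]
\item[(b)] Consider all $F$ with $|F|\le1$ and
$|F(v)-F(\tilde v)|\le|v_1-\tilde v_1|/\Delta$. Then $M$ is of order $1/\eps$,
while for some constants $c,C>0$,
\[
\frac{c}{\eps^2\log(1/\eps)}\le m\le\frac{C\log(1/\eps)}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

The proof is in the Supplementary Information. It also shows that the upper bounds
are attained by counters that saturate at a constant multiple of the stated bound
on $m$.

\section*{Discussion}

One photon counter with fixed linear feedback is a universal stochastic reservoir
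computer, provided that the range of the input is smaller than the feedback from
one photon. Although nothing in the device is designed for the task, the number of
readouts it needs on Lipschitz tasks is at most roughly the square of the optimum.
Theorem~\ref{thm:cost} also shows what is paid for such small hardware. Large
counts are exponentially rare, and no choice of weights avoids a number of runs
that is exponential in $M^{1-o(1)}$.

By duality, the results have a statistical meaning. Suppose that the input history
is random and is drawn independently of the detection noise. Universality says
exactly that the distribution of the single outcome $x_0$ determines the joint law
of the entire history. Theorems~\ref{thm:one} and~\ref{thm:net} therefore settle a
nonparametric identifiability problem for Poisson autoregressions. This differs
from the identification of finitely many parameters from the law of the whole
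process, as in Ref.~\cite{DRS}.

Three questions remain open. We have not determined where in $[1,2]$ the true
exponents in Theorem~\ref{thm:cost}(a) lie. We have not classified networks with
singular $A$. Finally, we have not treated coherently added beams, for which the
mean count is quadratic in the previous count.

\section*{Methods}

The outputs of a fixed network need not form an algebra, so the Stone--Weierstrass
argument of Ref.~\cite{ENS} is not available. We use duality, as Cybenko did for
feedforward networks \cite{Cybenko}. By the Hahn--Banach and Riesz theorems, a
network is universal if and only if zero is the only finite signed Borel measure
on $K$ that annihilates every $P_x$. We show that inputs can be removed from such
a measure one at a time. Each step uses the classical fact that a Poisson mixture
determines its mixing measure \cite{Teicher}.

\subsection*{Convergence and Fading Memory}

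Let $\mathbb H\subset\mathbb C^L$ be the set of vectors whose components have real
part at most one. With the exponential taken componentwise, put
\[
f(s)=\exp\big(A^\top(s-\one)\big),\qquad s_1=s,\qquad s_{j+1}=f(s_j).
\]
Subscripts on $s$ always denote these iterates. The following is the standard
generating function of a branching process with immigration.

\begin{lemma}\label{lem:gen}
For every initial outcome, the law of $x_0$ converges as the starting time tends
to $-\infty$. The limit $P(v)$ does not depend on the initial outcome, each $P_x$
is continuous on $K$, and on the closed unit polydisc $\sum_xP_x(v)s^x$ equals
\begin{equation}\label{eq:G}
G_v(s)=\exp\sum_{j\ge1}v_j\cdot(s_j-\one).
\end{equation}
This series converges on all of $\mathbb H$, where
\begin{equation}\label{eq:rec}
G_v(s)=\sum_{x\in\N^L}P_x(\sigma v)\,e^{(Ax+v_1)\cdot(s-\one)}.
\end{equation}
\end{lemma}

\begin{proof}
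One step of Eq.~\eqref{eq:model} gives
$\mathbb E[s^{x_0}\mid x_{-1}]=e^{v_1\cdot(s-\one)}f(s)^{x_{-1}}$. Hence
\begin{equation}\label{eq:finite}
\mathbb E[s^{x_0}\mid x_{-T}=y]=s_{T+1}^{\,y}\exp\sum_{j\le T}v_j\cdot(s_j-\one).
\end{equation}
The map $f$ sends $\mathbb H$ into the closed unit polydisc. Since $|e^z-1|\le|z|$
for $\re z\le0$, we have $|s_{j+1}-\one|\le A^\top|s_j-\one|$ componentwise, so
$s_j\to\one$ geometrically. Thus Eq.~\eqref{eq:finite} converges to $G_v(s)$,
uniformly in $v\in K$ and in $s$ on the polydisc. L\'evy's continuity theorem
gives the limit law, and Cauchy's formula gives the continuity of $P_x$. Finally,
$G_v(s)=e^{v_1\cdot(s-\one)}G_{\sigma v}(f(s))$, which is Eq.~\eqref{eq:rec}.
\end{proof}

For $L=1$, fix $\rho>1$ such that $\kappa=f'(\rho)=af(\rho)<1$. The iterates of
$\rho$ satisfy $0<f^j(\rho)-1\le\kappa^j(\rho-1)$. Equation~\eqref{eq:finite} also
holds at $s=\rho$, so for a counter started at zero,
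\begin{equation}\label{eq:moment}
\mathbb E\rho^{x_t}\le C
\end{equation}
uniformly in the time and the input. By Fatou's lemma the same is true of $P(v)$.

A counter saturating at $m$ jumps to zero from every state with probability
bounded below. It therefore has continuous readouts $P^{(m)}(v)$ that do not
depend on the initial outcome.

\begin{lemma}\label{lem:sat}
$\sup_v\|P^{(m)}(v)-P(v)\|_1\le C\rho^{-m}$.
\end{lemma}

\begin{proof}
Start both counters at zero. At each step, generate both counts by evaluating one
fresh unit-rate Poisson process at the two intensities. Then $x_t^{(m)}\le x_t$,
and $e_t=\mathbb E(x_t-x_t^{(m)})$ satisfies
$e_{t+1}\le ae_t+\mathbb E(x_{t+1}-m)_+$. The last term is at most $C\rho^{-m}$ by
Eq.~\eqref{eq:moment}. The counts therefore differ with probability at most
$C\rho^{-m}/(1-a)$.
\end{proof}

\subsection*{Separation of Measures}

For a finite signed measure $\mu$ on $K$, define a function on $\mathbb H$ and a
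finite signed measure on $A\N^L+V$ by
\[
\hat\mu(s)=\int G_v(s)\,d\mu(v),\qquad
\bar\mu(S)=\sum_{x\in\N^L}\int 1_S(Ax+v_1)\,P_x(\sigma v)\,d\mu(v).
\]
By Eq.~\eqref{eq:rec}, $\hat\mu(s)=\int e^{\lambda\cdot(s-\one)}d\bar\mu(\lambda)$.
Thus $\hat\mu$ is continuous on $\mathbb H$ and holomorphic in its interior, and
$\omega\mapsto\hat\mu(\one+i\omega)$ is the Fourier transform of $\bar\mu$. It
follows that
\begin{equation}\label{eq:equiv}
\int P_x\,d\mu=0\ \text{ for all }x
\quad\Longleftrightarrow\quad\hat\mu=0
\quad\Longleftrightarrow\quad\bar\mu=0 .
\end{equation}

\begin{definition}
A finite set $\mathcal F\subset\Z^L$ is \textbf{resolvable} if, for all finite
signed measures $\mu_k$ on $K$, the identity
\begin{equation}\label{eq:res}
\sum_{k\in\mathcal F}s^k\hat\mu_k(s)=0
\end{equation}
at the points of the open unit polydisc with nonzero components implies that every
$\hat\mu_k$ is zero.
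\end{definition}

Sets with at most one element are resolvable. Resolvability and degeneracy are
unchanged by translating $\mathcal F$, so in checking them we may assume
$\mathcal F\subset\N^L$. Equation~\eqref{eq:res} then extends to all of
$\mathbb H$.

\begin{lemma}\label{lem:peel}
If $A$ is invertible and every alias set is resolvable, the network is universal.
\end{lemma}

\begin{proof}
Suppose that $\hat\mu=0$. For a Borel set $E$, let $\mu^E$ be the image under
$\sigma$ of the restriction of $\mu$ to $\{v_1\in E\}$. We claim that
$\widehat{\mu^E}=0$ for every Borel $E\subset V$.

Let $X\subset[0,1)^L$ be a Borel set on which $\mathcal F(\xi)$ equals a fixed set
$\mathcal F$, and put $\mu_k=\mu^{A(X+k)}$. For $y\in\Z^L$, we have
$Ax+v_1\in A(X+y)$ exactly when $v_1\in A(X+y-x)$, and this forces
$y-x\in\mathcal F$. Setting $P_x=0$ for $x\notin\N^L$, we obtain from
Eq.~\eqref{eq:equiv}
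\[
0=\bar\mu\big(A(X+y)\big)=\sum_{k\in\mathcal F}\int P_{y-k}\,d\mu_k .
\]
Multiplying by $s^y$ and summing over $y$ gives Eq.~\eqref{eq:res}. Hence
$\hat\mu_k=0$ for all $k\in\mathcal F$. Because $A^{-1}V$ is compact, the map
$\xi\mapsto\mathcal F(\xi)$ is Borel and takes finitely many values. Every Borel
$E\subset V$ is therefore a finite disjoint union of such sets $A(X+k)$, which
proves the claim.

Apply the claim successively with $E_1,\dots,E_T$ and evaluate at $s=\one$, where
$G_v=1$. This gives $\mu\{v_1\in E_1,\dots,v_T\in E_T\}=0$. Such cylinder sets
determine $\mu$, so $\mu=0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:net}}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
For sufficiency, we show that a set $\mathcal F\subset\N^L$ that is not degenerate
is resolvable, and apply Lemma~\ref{lem:peel}. At $s=\one+i\omega$,
Eq.~\eqref{eq:res} is the Fourier transform of the distributional equation
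\begin{equation}\label{eq:pde}
\sum_{k\in\mathcal F}(\one-\partial)^k\bar\mu_k=0 .
\end{equation}
All the measures $\bar\mu_k$ are supported on $S=A\N^L+V$. Since $A$ is
invertible, $S$ is a locally finite union of compact sets, each contained in a
translate of the range of $B$. Fix one translate $\Pi=\lambda_0+B\R^n$. The sets
$S\cap\Pi$ and $S\setminus\Pi$ are closed and disjoint. Differentiation does not
enlarge supports, so the restrictions of the $\bar\mu_k$ to $\Pi$ also satisfy
Eq.~\eqref{eq:pde}. Their Fourier transforms have the form
$e^{i\omega\cdot\lambda_0}h_k(B^\top\omega)$ with $h_k$ continuous. Thus
\begin{equation}\label{eq:plane}
\sum_{k\in\mathcal F}(\one+i\omega)^k\,h_k(B^\top\omega)=0
\qquad(\omega\in\R^L).
\end{equation}

Complete $\theta=B^\top(s-\one)$ to a real linear coordinate system
$(\theta,\theta')$ for $s-\one$, and expand
$s^k=\sum_\beta Q_{\beta k}(\theta)\,(\theta')^\beta$. Since $\mathcal F$ is not
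degenerate, the columns of the polynomial matrix $Q$ are linearly independent over
the field $\R(\theta)$. Some minor of size $|\mathcal F|$ is therefore a nonzero
polynomial. Comparing coefficients of $\theta'$ in Eq.~\eqref{eq:plane} gives
$\sum_kQ_{\beta k}(iy)h_k(y)=0$ for all $\beta$ and all $y\in\R^n$. Hence every
$h_k$ vanishes on a dense set, and so everywhere. Countably many translates $\Pi$
cover $S$, so every $\bar\mu_k$ is zero.

For necessity, suppose that $\mathcal F(\xi)$ satisfies Eq.~\eqref{eq:deg}. Fix
$v'\in K$ and a nonzero smooth function $\varphi$ with compact support in the
interior of $U$. Define $\mu$ by
\[
\int F\,d\mu=\sum_{k\in\mathcal F(\xi)}\int
F\big(A(\xi+k),\,Bu+d,\,v'\big)\;\big[c_k(-\partial)\varphi\big](u)\,du .
\]
The terms are carried by disjoint subsets of $K$. By the Fourier transform,
$c_k(-\partial)\varphi\ne0$ whenever $c_k\ne0$. Thus $\mu\neq0$. At the history in
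the integrand,
\[
G_v(s)=e^{(A\xi)\cdot(s-\one)}\;s_2^{\,k}\;e^{(Bu+d)\cdot(s_2-\one)}\;G_{v'}(s_3).
\]
Integration by parts replaces $c_k(-\partial)$ by $c_k(B^\top(s_2-\one))$.
Equation~\eqref{eq:deg} at the point $s_2$ now gives $\hat\mu=0$, so the network
is not universal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
(a) If $L=n$, every polynomial in $s$ is a polynomial in $B^\top(s-\one)$. A set
is then degenerate exactly when it has at least two elements, which gives the
criterion. It is met by $A=I/2$ with $B$ a small multiple of $I$ and a suitable
$d$. With $L<n$, no matrix $B$ is injective on $U$, so distinct inputs cannot be
separated.

(b) Differences of elements of an alias set lie in
$\{k\in\Z^L:Ak\in\R B\}$. This group is $\{0\}$ or $\Z k_0$ with $k_0$ primitive.
A degenerate alias set has at least two elements, so it yields a nonzero
polynomial relation between $B^\top s$ and $s^{k_0}$. The map
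$s\mapsto(B^\top s,s^{k_0})$ then has rank at most one throughout $(0,\infty)^L$.
Hence the componentwise quotient $k_0/s$ is parallel to $B$ for every such $s$.
This forces $k_0=\pm e_i$ and $B=be_i$, and then $Ae_i=ae_i$ with $a>0$. In this
situation an alias set with at least two elements exists exactly when
$|b||U|\ge a$. Such a set is degenerate, because the $i$th component of $s$ is an
affine function of $B^\top(s-\one)$.

(c) Apply (b) with $A=aI_2$, $B=(1,1)^\top$, $d=0$ and $U=V$. The two counters are
independent given the input, so their readouts are the products $P_xP_y$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:one}}

\begin{proof}
(a) If no two distinct points of $V$ differ by a multiple of $a$, every alias set
has at most one element, and Lemma~\ref{lem:peel} applies. If two points do differ
in this way and $V$ has nonempty interior, the counter is not universal by
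Corollary~\ref{cor:net}(a).

It remains to show that every finite $\mathcal F\subset\N$ is resolvable when $V$
has empty interior. Suppose that Eq.~\eqref{eq:res} holds and that $q$ is the
largest index with $\bar\mu_q\neq0$. For $l\ge1$, the function $(1+i\omega)^{-l}$
is the Fourier transform of
$\Gamma_l(\lambda)=1_{\lambda<0}\,(-\lambda)^{l-1}e^\lambda/(l-1)!$. Dividing
Eq.~\eqref{eq:res} by $(1+i\omega)^q$ shows that $\bar\mu_q$ has the density
\[
-\sum_{k\in\mathcal F,\ k<q}\Gamma_{q-k}*\bar\mu_k .
\]
Each $\Gamma_l$ is bounded and right-continuous, so this density is
right-continuous. It vanishes almost everywhere outside $a\N+V$, which is closed
and nowhere dense. It therefore vanishes everywhere, a contradiction.

(b) Density for $\Delta<a$ follows from (a) and Lemma~\ref{lem:sat}. Let
$\Delta\ge a$, and let $Y$ be an output of the counter saturating at $m$. With
$g(\lambda)=\mathbb E\,W_{\min(\Poi(\lambda),m)}$, we have
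\[
Y(v)=\sum_{x\le m}P_x^{(m)}(\sigma v)\,g(ax+v_1).
\]
For bounded $h$ and $X\sim\Poi(\lambda)$, the derivative of $\mathbb E\,h(X)$ in
$\lambda$ is $\mathbb E[h(X+1)-h(X)]$. Apply this to the previous count, with
$h(x)=g(a\min(x,m)+\alpha)$. For any fixed $v'\in K$,
\begin{align*}
\partial_{v_2}Y(\alpha,v_2,v')
&=\sum_{x<m}P_x^{(m)}(v_2,v')\,\big[g(ax+a+\alpha)-g(ax+\alpha)\big]\\
&=Y(\alpha+a,v_2,v')-Y(\alpha,v_2,v')-c\,P_m^{(m)}(v_2,v'),
\end{align*}
where $c=g(am+a+\alpha)-g(am+\alpha)$ does not depend on $v_2$. Without saturation
the same computation holds with no last term.

Let $\eps=\|Y-F_{\mathrm{tent}}\|$. Since $F_{\mathrm{tent}}$ does not depend on
$v_1$, the difference of the first two terms is at most $2\eps$ in absolute value.
The last term does not change sign. Hence $\partial_{v_2}Y(\alpha,v_2,v')$ is
either at most $2\eps$ throughout $V$ or at least $-2\eps$ throughout $V$. But
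$Y(\alpha,\cdot,v')$ rises by at least $1-2\eps$ over the first half of $V$ and
falls by at least as much over the second. Thus $1-2\eps\le\eps\Delta$.
\end{proof}

\appendix
\setcounter{section}{18}
\section{Supplementary Information}

Throughout this section $L=1$, $V=[\alpha,\alpha+\Delta]$ and $0<\Delta<a<1$.
Positive constants $c,C$ depend only on $a,\alpha,\Delta,w$ and may change from
line to line.

\subsection{Construction of the Weights}

If $s_{T+1}=1$, all later iterates equal one, and Eq.~\eqref{eq:G} is an
exponential in $v_1,\dots,v_T$ that does not depend on earlier inputs. We first
expand the task in these exponentials. The points $s$ involved are generally
outside the disc on which $\sum_xP_xs^x$ converges, so we then reach them by
analytic continuation. The continuation takes place in the attracting basin of the
exponential map $f$, whose uniformization was studied by Devaney and Goldberg
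\cite{DG}. The estimates we need are proved below.

\begin{lemma}\label{lem:weights}
Let $Q(v_1,\dots,v_T)$ be a real trigonometric polynomial of period $a$ with
$|Q|\le1$ on $\R^T$ and degree at most $D_j\ge2$ in $v_j$. For $0<\eps<1/2$, put
$D=\max_jD_j$ and $\Lambda=T\log(TD/\eps)$. There are an integer $m$ and real
weights with
\[
\Lambda\le m\le CT\Lambda\prod_{j=1}^TC(D_j+\Lambda)^2,\qquad
|W_x|\le e^{Cm},\qquad \Big\|Q-\sum_{x\le m}W_xP_x\Big\|\le\eps .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a sampling formula.} Let $\mathcal T=\{s:s_{T+1}=1\}$, and write
$z_j=s_j-1$. The points of $\mathcal T$ are indexed by $k\in\Z^T$ through
\begin{equation}\label{eq:tree}
az_j=\Log s_{j+1}+2\pi ik_j\qquad(j=T,\dots,1).
\end{equation}
Backward induction gives $\re s_j\ge1$, so $|\im\Log s_{j+1}|<\pi/2$. On
$\mathcal T$, Eq.~\eqref{eq:G} reads $G_v(s)=\exp\sum_{j\le T}z_jv_j$, and
$|G_v(s)|\ge1$. Equation~\eqref{eq:tree} also gives
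$|s_j|\le C(1+|k_j|)|s_{j+1}|^{1/2}$. Multiplying these inequalities and using
$|s_1|\ge1=s_{T+1}$, we get
\begin{equation}\label{eq:prod}
\prod_{j\le T}|s_{j+1}|\le\prod_{j\le T}|s_j|\le\prod_{j\le T}C(1+|k_j|)^2 .
\end{equation}

Let $\gamma=(a-\Delta)/2$, and let $r\ge4$ be an integer. We use a standard cutoff
\cite[Section 1.3]{Hormander}. Let $\eta$ be the indicator of the
$\gamma/2$-neighborhood of $V$, convolved $r$ times with the uniform density on
$[-\gamma/(2r),\gamma/(2r)]$. Then $0\le\eta\le1$, $\eta=1$ on $V$, the support of
$\eta$ is an interval of length $a$, and $\|\eta^{(r)}\|_1\le a(2r/\gamma)^r$.
Put $b(z)=a^{-1}\int\eta(y)e^{-zy}dy$. Integration by parts gives
\begin{equation}\label{eq:b}
|b(z)e^{zy}|\le e^{a|\re z|}\min\Big\{1,\Big(\frac{2r}{\gamma|z|}\Big)^r\Big\}
\qquad(y\in V).
\end{equation}
For $\zeta\in\mathbb C$ and $\nu\in\Z$, the Fourier series of
$\eta(y)e^{2\pi i\nu y/a-\zeta y}$ on the support of $\eta$ shows that
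\[
e^{2\pi i\nu y/a}=\sum_{k\in\Z}b\big(\zeta+2\pi i(k-\nu)/a\big)\,
e^{(\zeta+2\pi ik/a)y}\qquad(y\in V).
\]
Apply this to $y=v_j$ for $j=T,\dots,1$ in turn, taking $\zeta=a^{-1}\Log s_{j+1}$.
For every $\nu\in\Z^T$ and $v\in K$ we obtain
\begin{equation}\label{eq:sampling}
\prod_{j\le T}e^{2\pi i\nu_jv_j/a}
=\sum_{s\in\mathcal T}\Big[\prod_{j\le T}b(z_j-2\pi i\nu_j/a)\Big]G_v(s).
\end{equation}

To bound this sum, let $l_j=k_j-\nu_j$, so that
$|z_j-2\pi i\nu_j/a|\ge2|l_j|$. Suppose that all $|\nu_j|\le D$. Since
$e^{a\re z_j}=|s_{j+1}|$, Eqs.~\eqref{eq:prod} and~\eqref{eq:b} bound each term of
Eq.~\eqref{eq:sampling} in absolute value by
\[
\prod_{j\le T}CD^2(1+|l_j|)^2\min\Big\{1,\Big(\frac{r}{\gamma|l_j|}\Big)^r\Big\}.
\]
One factor sums over $l_j\in\Z$ to at most $CD^2r^3$, and over $|l_j|>er/\gamma$
to at most $CD^2r^3e^{-r}$. In particular, the sum converges absolutely.

The polynomial $Q$ has at most $(3D)^T$ coefficients, each of modulus at most one.
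Expand it by Eq.~\eqref{eq:sampling} and keep only the set $\mathcal T'$ of points
with $|k_j|\le D_j+er/\gamma$ for all $j$. The error is at most
$T(CD^3r^3)^Te^{-r}$. This is at most $\eps/2$ for $r=\lceil C_1\Lambda\rceil$
with a sufficiently large constant $C_1$. Recalling that $|G_v(s)|\ge1$, we have
found coefficients $c_s$ with
\begin{equation}\label{eq:step1}
\sup_v\Big|Q(v)-\sum_{s\in\mathcal T'}c_sG_v(s)\Big|\le\frac\eps2,\qquad
\sum_{s\in\mathcal T'}|c_s|\le e^{C\Lambda},\qquad
|\im s_j|\le C(D_j+\Lambda)\ \text{ on }\mathcal T'.
\end{equation}

\emph{Step 2: the domain of continuation.} Let $\Omega_0=\{\re s<\rho\}$ and
$\Omega_{j+1}=f^{-1}(\Omega_j)$. On $\Omega_0$ we have $|f|<\rho$ and
$|f'|\le\kappa$. The domains therefore increase, each is mapped into itself by
$f$, and Eq.~\eqref{eq:G} defines a holomorphic function on each. The map $f$ has
a real fixed point $s_*>\rho$. The ray $[s_*,\infty)$ is invariant and misses
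$\Omega_0$, so
\[
\Omega_0\subset\Omega_j\subset\Omega_*:=\mathbb C\setminus[s_*,\infty).
\]
Suppose that $\Omega_j$ is simply connected. It contains $0$, so the inclusion of
$\Omega_j\setminus\{0\}$ in $\mathbb C\setminus\{0\}$ induces an isomorphism of
fundamental groups. Hence $f:\Omega_{j+1}\to\Omega_j\setminus\{0\}$ is a universal
covering. By induction, every $\Omega_j$ is simply connected.

Let $\psi_j$ and $\psi_*$ be the Riemann maps of $\Omega_j$ and $\Omega_*$ onto
the unit disc that fix $0$ and have positive derivative there. The Schwarz lemma
gives $|\psi_j|\ge|\psi_*|$ on $\Omega_j$ and $|\psi_j|\le|\psi_0|$ on $\Omega_0$.
By symmetry under conjugation, $\psi_j$ preserves the sign of the imaginary part
and is increasing on the interval $\Omega_j\cap\R$. Thus $\psi_j(s)/s$ avoids
$(-\infty,0]$, and
\[
\chi(s)=-a(s-1)-\Log\frac{\psi_j(f(s))}{f(s)}
\]
is holomorphic on $\Omega_{j+1}$, with $|\im\chi(s)|\le|\im s|+\pi$. Since
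$e^{-\chi}=\psi_j\circ f$ is a universal covering of the punctured disc, $\chi$
maps $\Omega_{j+1}$ conformally onto the right half-plane. The Schwarz bounds show
that $\ell=\chi(0)=-\log\psi_j(e^{-a})$ lies in $[c,C]$, uniformly in $j$. We have
$|\psi_{j+1}|=|\chi-\ell|/|\chi+\ell|$, so
\[
1-|\psi_{j+1}|^2=\frac{4\ell\re\chi}{(\re\chi+\ell)^2+(\im\chi)^2}.
\]
Here $\re\chi=-\log|\psi_j\circ f|\ge(1-|\psi_j\circ f|^2)/2$. If $|f(s)|\ge1$,
then also $\re\chi(s)\le C$, because $|\psi_*|\ge c$ outside the open unit disc.
For such $s$,
\[
1-|\psi_{j+1}(s)|^2\ge c\,\frac{1-|\psi_j(f(s))|^2}{(1+|\im s|)^2}.
\]
Iterating from $s_{T+1}=1\in\Omega_0$ and using Eq.~\eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
|\psi_T(s)|\le1-2/Z\quad(s\in\mathcal T'),\qquad
Z=\prod_{j\le T}C_2(D_j+\Lambda)^2,
\end{equation}
for a sufficiently large constant $C_2$.

\emph{Step 3: truncation.} Let $\phi=\psi_T^{-1}$. For each $j\ge0$, the function
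$\sqrt{s_*-f^j\circ\phi}$ has positive real part on the disc, and its value at
zero lies in $(0,\sqrt{s_*}\,]$. The Schwarz lemma bounds its modulus by
$\sqrt{s_*}(1+|\zeta|)/(1-|\zeta|)$. Therefore
\begin{equation}\label{eq:growth}
|f^j(\phi(\zeta))|\le C(1-|\zeta|)^{-2}.
\end{equation}
Take $s=\phi(\zeta)$ with $|\zeta|=1-1/Z$. For $j\le T$, we have
$\re s_j-1=a^{-1}\log|s_{j+1}|\le C\log Z\le C\Lambda$. For $j>T$, we have
$\re s_j-1\le\kappa^{j-T-1}(\rho-1)$, because $s_{T+1}\in\Omega_0$ and
$\re f(s)\le f(\re s)$. The inputs are nonnegative and bounded, so
$|G_v(\phi(\zeta))|\le e^{CT\Lambda}$ on this circle.

Since $\phi(0)=0$, the coefficient of $\zeta^l$ in $G_v\circ\phi$ is
$\sum_{x\le l}P_x(v)\,[\zeta^l]\phi^x$, where $[\zeta^l]$ extracts a Taylor
coefficient. Replace each $G_v(s)$ in Eq.~\eqref{eq:step1} by the Taylor
polynomial of $G_v\circ\phi$ of degree $m$, evaluated at $\psi_T(s)$, and take
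real parts. The result is the output with weights
\[
W_x=\re\sum_{s\in\mathcal T'}c_s\sum_{l=x}^m\psi_T(s)^l\,[\zeta^l]\phi^x
\qquad(0\le x\le m).
\]
By Cauchy's estimate and Eq.~\eqref{eq:step2}, the additional error is at most
$e^{CT\Lambda}Ze^{-m/Z}$. This is at most $\eps/2$ for
$m=\lceil C_3T\Lambda Z\rceil$ with $C_3$ large. Finally,
Eq.~\eqref{eq:growth} on $|\zeta|=1/2$ gives $|[\zeta^l]\phi^x|\le2^lC^x$, so
$|W_x|\le e^{Cm}$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:sat}, using these weights with a counter that saturates at $m'$
changes the output by at most $Ce^{Cm}\rho^{-m'}$. Since $m\ge\log(1/\eps)$, this
is at most $\eps$ when $m'$ is a sufficiently large constant multiple of $m$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:cost}}

We use three classical facts. For each $D\ge1$, the Jackson kernel is a
nonnegative trigonometric polynomial of degree at most $D$, with mass one and
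first absolute moment $O(1/D)$ over a centered period. Markov's inequality states
that $\max_V|p'|\le(2m^2/\Delta)\max_V|p|$ for polynomials of degree at most $m$.
For both, see Ref.~\cite{DL}. The two-constants theorem \cite{Ransford} gives a
number $\vartheta=\vartheta(\Delta)<1$ such that any entire function bounded by
$H\ge1$ on $|z|\le2$, and by $1$ on $[0,\Delta]$, is bounded by $H^\vartheta$ on
$|z|\le1$.

\begin{proof}[Proof of part (a)]
Let $h=\log^2(1/\eps)/(2\log(1/w))$, so that
$\sum_{j\ge1}\log^+(w^j/\eps)=(1+o(1))h$.

\emph{Upper bounds.} Let $T=\lceil\log(4/\eps)/\log(1/w)\rceil$. Setting
$v_j=\alpha$ for $j>T$ changes $F$ by at most $\eps/4$. Since $\Delta<a$, there is
an $a$-periodic Lipschitz map $\R\to V$ that is the identity on $V$. Composing
with it in each variable gives a periodic function with Lipschitz constant $Cw^j$
in $v_j$. Convolve with Jackson kernels of degrees
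$D_j=1+\lceil CTw^j/\eps\rceil$. The result is a trigonometric polynomial $Q$ with
$|Q|\le1$ and $\|F-Q\|\le\eps/2$.

These polynomials lie in a space of dimension $\prod_j(2D_j+1)$, so
$\log M\le(1+o(1))h$. In Lemma~\ref{lem:weights} we have
$D_j+\Lambda\le C\log^2(1/\eps)\max\{1,w^j/\eps\}$, so $\log m\le(2+o(1))h$. For
the runs, apply this construction with tolerance $\eps/2$. The variance of the
estimate is at most $e^{2Cm}/N$, which gives $\log\log N\le(2+o(1))h$.

\emph{Lower bounds.} In coordinate $j$, take $\lceil w^j/(4\eps)\rceil$ equally
spaced points of $V$, including both endpoints if there are at least two. The
product grid has $J=e^{(1+o(1))h}$ points, separated by at least $4\eps$ in the
metric of the theorem. Every assignment of values $\pm2\eps$ on the grid extends
to a task in the class, by Lipschitz extension and truncation. A linear space of
dimension less than $J$ is annihilated by a nonzero signed measure on the grid.
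The task that takes the signs of this measure is at distance at least $2\eps$ from
the space. Thus any space that achieves errors below $2\eps$ has dimension at
least $J$. In particular, $m+1\ge M\ge J$.

Suppose that weights $W$ achieve tolerance $\eps<1/2$ with $N$ runs. The bias is
then at most $\eps$, and $\sum_xW_x^2P_x\le N\eps^2+4\le5N$. The Cauchy--Schwarz
inequality and Eq.~\eqref{eq:moment} give
\[
\Big|\sum_{x>m'}W_xP_x\Big|\le\big(CN\rho^{-m'}\big)^{1/2}\le\eps/2
\qquad\text{for }m'=\lceil C\log(N/\eps)\rceil .
\]
Hence the span of $P_0,\dots,P_{m'}$ achieves errors below $2\eps$ on the whole
class. This forces $m'+1\ge J$, and so $\log N\ge e^{(1-o(1))h}$.
\end{proof}

\begin{proof}[Proof of part (b)]
The argument above with $T=1$ and $D_1=\lceil C/\eps\rceil$ gives both upper
bounds. The grid argument shows that any space of functions of $v_1$ that achieves
errors below $2\eps$ has dimension at least $1/(4\eps)$, and likewise that
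$M\ge1/(4\eps)$. It remains to bound $m$ from below. We show that an output that
is bounded for all histories has effective degree $O(\sqrt{m\log m})$ in $v_1$.

Let $Y=\sum_{x\le m}W_xP_x$ with $m\ge2$ and $\|Y\|\le2$, and fix $v'\in K$.
Expanding Eq.~\eqref{eq:G} at $s=0$ shows that
\[
Y(v_1,v_2,v')=e^{-v_1-(1-e^{-a})v_2}\,p(v_1,v_2),
\]
where $p$ is a polynomial of degree at most $m$, bounded by a constant $C_0$ on
$V^2$. Shifting $v_1$ by $a$ and applying $1+\partial_{v_2}$ both multiply
$G_v(s)$ by $f(s)$. Equation~\eqref{eq:delay} therefore holds for all real
$v_1,v_2$, and it reads
\[
p(v_1+a,v_2)=(1+e^a\partial_{v_2})\,p(v_1,v_2).
\]
Put $q(z)=p(\alpha+z,\alpha)/C_0$, and define $\tau$ by
$e^{a\tau}=1+2e^am^2/\Delta$, so that $1\le\tau\le C\log m$. Repeated use of
Markov's inequality in $v_2$ gives
\begin{equation}\label{eq:bands}
|q(ax+y)|\le e^{\tau ax}\qquad(x\in\N,\ 0\le y\le\Delta).
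\end{equation}

We next control $q$ off these intervals. Let
$R=\max\{1,\sup_{\lambda\ge0}|q(\lambda)|e^{-\tau\lambda}\}$, which is finite. For
$x\in\N$, the polynomial $q_x(z)=e^{-\tau ax}q(ax+z)$ satisfies
\[
\int_0^\infty|q_x(y)|^2\,4\tau e^{-4\tau y}\,dy\le2R^2 .
\]
The Laguerre polynomials $\mathsf L_l(4\tau y)$ are orthonormal for this weight,
and
\[
|\mathsf L_l(z)|\le\sum_k\binom lk\frac{|z|^k}{k!}
\le\sum_k\frac{(l|z|)^k}{(k!)^2}\le e^{2\sqrt{l|z|}}.
\]
Expanding $q_x$ in them and applying the Cauchy--Schwarz inequality gives
\[
|q_x(z)|\le H:=R\,e^{C\sqrt{m\tau}}\qquad(|z|\le2).
\]
By Eq.~\eqref{eq:bands} and the two-constants theorem, $|q_x|\le H^\vartheta$ on
$[0,a]$ for every $x$. Hence $R\le H^\vartheta$. Since $\vartheta<1$, it follows
that $\log H\le C\sqrt{m\tau}$.

The Taylor polynomial of $q=q_0$ of degree $D$ approximates $q$ on $[0,\Delta]$
within $H2^{-D}$. Thus $Y(\cdot,\alpha,v')$ is within $\eps/2$ of $e^{-v_1}$ times
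a polynomial of degree at most
$D=\lceil C(\sqrt{m\log m}+\log(1/\eps))\rceil$. If $P_0,\dots,P_m$ approximate
every task in the class within $\eps$, this space of dimension $D+1$ achieves
errors below $2\eps$. Therefore $D+1\ge1/(4\eps)$. For small $\eps$ this gives
$m\log m\ge c/\eps^2$, and the stated lower bound follows.
\end{proof}

\end{document}
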